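\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Gaussian Distributed Estimation When Two Data Sources Can Collude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By comparing the reports of strategic sensors, an estimator can buy unverifiable measurements at cost, provided the sensors act alone. We ask what is possible when they can pool measurements and share payments. The model has one Gaussian unknown, risk-neutral sensors who choose the precision of their Gaussian measurements at positive marginal cost, and no ground truth. We prove that no mechanism with finite payment variance sustains a nonzero effort profile against all single sensors and pairs, whatever the number of sensors and the expected payment. We then determine how closely this goal can be approached. Suppose that costs are convex and that the optimal profile has $n\ge3$ active sensors, with efforts and marginal costs in a fixed compact positive range. The least payment variance that holds the gain of every sensor and every pair to a small $\epsilon$ is then $n\exp(\Theta(1/\epsilon))$. The mechanism that achieves this pays exactly the effort costs, in an exact Nash equilibrium. For convex costs, we also show that one identified honest agent of any positive precision restores exact optimality against all coalitions. If coalitions are the cliques of a known graph and optimal efforts are interior, exact optimality with finite variance is possible if and only if at most one sensor is adjacent to all the others.
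\end{abstract}

\section{Introduction}
Crowdsensing systems estimate a quantity from data supplied by self-interested participants. Accurate data are costly to produce, and the estimator can often check neither a participant's effort nor her report. The standard remedy is to pay each participant according to how her report compares with those of her peers \cite{miller,cai,farokhi}. For Gaussian estimation, Chen, Ghavidel, Gupta and Huang \cite{chen} showed that this remedy can be free. Under a curvature condition that holds for convex costs, the cheapest efforts that meet an accuracy target are sustained in a Nash equilibrium, with truthful reports and with expected payments equal to effort costs.

A Nash equilibrium only guards against sensors who act alone. Two participants can exchange readings, and one participant can register two devices. No mechanism can survive if \emph{all} the sensors do this together, since they can fabricate the entire data set. One might still expect that a coalition of two is easy to deter in a large crowd, because the rest of the crowd reveals the unknown almost exactly.

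We show that this is false in the model of \cite{chen}, and we measure by how much. Every mechanism with finite payment variance that prescribes a nonzero effort profile gives some sensor or pair a profitable deviation. For convex costs and $n\ge3$ comparable active sensors, holding the profit to a small $\epsilon$ at the optimal efforts requires payment variance $n\exp(\Theta(1/\epsilon))$, and this variance suffices. A larger crowd therefore makes the problem harder. What helps is knowing who cannot collude with whom. For convex costs, one identified honest agent restores the optimum of \cite{chen} against coalitions of every size. When optimal efforts are also interior, we characterize the acquaintance graphs for which this is possible without an honest agent.

The closest earlier works concern peer prediction with finitely many signals. Jurca and Faltings \cite{jurca} observe that the coalition of all agents cannot be deterred when utility is transferable, and use automated mechanism design to find binary feedback payments against partial coalitions. Han, Schoenebeck, Tao and Xia \cite{han} find the coalition sizes tolerated by the mechanism of \cite{miller} when colluders share neither signals nor money. Their thresholds grow linearly with the population, and they note that signal sharing breaks truthfulness at a constant size. Zhao, Chen and Zhou \cite{zhao} treat side payments, and leave to future work the design of mechanisms against colluders who also pool their observations. Our lower bound concerns this last kind of collusion and ranges over all finite-variance mechanisms for the Gaussian model. Gao, Wright and Leyton-Brown \cite{gao} identify a different weakness of peer prediction, coordination on a cheap shared signal, which our model does not contain. Collusion among forecasters who are scored against an observed outcome is studied in \cite{chun,neyman}.

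Several ideas used below are borrowed. Penalties concentrated on rare outcomes go back to Mirrlees \cite{mirrlees}. Ruling out incentives by exhibiting statistically undetectable deviations is a standard duality argument; see \cite{rahman}. Making a coalition's total reward depend only on the sum of its reports follows \cite{neyman}. The lower bound also uses Hoeffding's decomposition \cite{hoeffding} and a variant of the rounding of couplings in \cite{awr}. Its main new ingredient is an exact identity linking the deviations of pairs to those of single sensors.

Section~\ref{sec:problem} gives the model and Section~\ref{sec:main} states the main result. Sections~\ref{sec:lower} and~\ref{sec:upper} present the lower bound and the matching mechanism. Section~\ref{sec:exact} treats restricted coalitions, and Section~\ref{sec:summary} concludes.

\paragraph*{Notation}
$\N(m,\sigma^2)$ is the Gaussian law with mean $m$ and variance $\sigma^2$. The standard Gaussian density and upper tail probability are $\varphi$ and $Q$. We write $\one$ for the all-ones vector, $\mathbf e_i$ for a coordinate vector, and $H_\pm$ for the positive and negative parts of $H$. For a set $S$ of sensors, $\xi_S=\sum_{i\in S}\xi_i$ and $p_S=\sum_{i\in S}p_i$, while $y_S$ and $y_{-S}$ are subvectors.

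\section{Problem Statement}\label{sec:problem}
\paragraph*{Estimation Setup}
The unknown is $X\sim\N(0,\xi_x^{-1})$, with $\xi_x>0$. Each of $N$ sensors privately chooses an effort $\xi_i\in[0,\xi_{iu}]$. If $\xi_i>0$, it observes
\[
Y_i=X+V_i,\qquad V_i\sim\N(0,\xi_i^{-1}),
\]
where $X$ and the noises are independent. Such sensors are \emph{active}. We denote their set by $A$ and put $n=|A|$. The best estimate of $X$ from their measurements is $\sum_{i\in A}\xi_iY_i/(\xi_x+\xi_A)$, with mean squared error (MSE) $1/(\xi_x+\xi_A)$. The estimator never observes $X$.

\paragraph*{Effort Cost}
Sensor $i$ maximizes its expected payment minus a publicly known cost $c_i(\xi_i)$.
\begin{assumption}\label{as}
Each $c_i$ is continuously differentiable on $[0,\xi_{iu}]$, with $c_i(0)=0$ and $c_i'>0$ on $(0,\xi_{iu}]$.
\end{assumption}
Given a feasible MSE target $\Sigma_t<\xi_x^{-1}$, an effort profile is \emph{optimal} if it solves the allocation problem of \cite{chen},
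\begin{equation}\label{eq:alloc}
\min_{\xi}\ \sum_{i=1}^Nc_i(\xi_i)\quad\text{s.t.}\quad \xi_x+\sum_{i=1}^N\xi_i\ge\Sigma_t^{-1},\quad \xi_i\in[0,\xi_{iu}].
\end{equation}
No individually rational mechanism meets the target for an expected payment below the value of (\ref{eq:alloc}).

\paragraph*{Mechanisms and Coalitions}
After measuring, the sensors send messages and are paid. As in \cite{chen}, payments may be negative. A \emph{scheme} is a mechanism together with a prescribed deterministic effort profile $\xi$ and prescribed reporting rules. Messages are arbitrary, and both the reporting rules and the payments may be randomized.

For $y\in\mathbb R^A$, let $p_i(y)$ be the expected payment to sensor $i$ when the reporting rules are applied to the measurements $y$. A sensor \emph{reports} $y_i$ if it behaves as though it had measured $y_i$. The \emph{payment variance} of the scheme is
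\[
B^2=\max_i\Var p_i(Y).
\]
Randomization can only make the realized payments vary more. The scheme \emph{pays at cost} if $\E p_i(Y)=c_i(\xi_i)$ for every $i$.

A coalition $S$ chooses its members' efforts, pools their measurements, and chooses their messages jointly, possibly at random. The other sensors follow the scheme. The \emph{gain} $g_S\ge0$ is the supremum of the increase in the members' total expected utility, over all deviations whose expected payment is defined. The scheme is a Nash equilibrium exactly when $g_{\{i\}}=0$ for all $i$.

In the mechanisms constructed below, each active sensor reports one number and inactive sensors are paid nothing. If an active sensor declines to take part, all payments are cancelled. Since these mechanisms pay at cost, declining is never profitable.

\section{The Estimator's Problem Under Collusion}\label{sec:main}
Two natural payment rules show where the difficulty lies.
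\begin{itemize}
\item The rule of \cite{chen} pays $\gamma_i-\beta_i(\hat x_{ri}-y_{rj})^2$, where $\hat x_{ri}$ is the estimate reported by $i$ and $y_{rj}$ is the measurement reported by a peer. The peer can remove the penalty, at no loss to itself, by reporting $y_{rj}=\hat x_{ri}$.
\item Scoring each sensor separately against a large crowd, or even against $X$, does not solve the problem. Two identical sensors can take one measurement and both report it.
\end{itemize}
The estimator must therefore discourage agreement between the errors of any two sensors. Without ground truth, however, agreement is also its only evidence of effort. The main result gives the price of this conflict.

\begin{theorem}\label{thm:main}
Fix $\xi_x$ and a compact interval $I\subset(0,\infty)$. There are positive constants $C_1,C_2,\epsilon_0$, depending only on $\xi_x$ and $I$, for which the following holds. Let the costs be convex and satisfy Assumption~\ref{as}. Let $\xi$ be an optimal profile with $n\ge3$ active sensors, such that $\xi_i\in I$ and $c_i'([\xi_i/2,\xi_i])\subset I$ for all $i\in A$. Let $B_*^2(\epsilon)$ be the infimum of the payment variance over all schemes that prescribe $\xi$ and have $g_S\le\epsilon$ whenever $|S|\le2$. Then, for $0<\epsilon\le\epsilon_0$,
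\[
n\,e^{C_1/\epsilon}\le B_*^2(\epsilon)\le n\,e^{C_2/\epsilon}.
\]
The upper bound is achieved by a truthful scheme that pays at cost and is an exact Nash equilibrium.
\end{theorem}
The theorem follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, as shown at the end of Section~\ref{sec:upper}.

\begin{remark}
A coalition's gain has a cost for others. Suppose a scheme is individually rational and a deviation gains $g$. If the MSE target is still met and the other sensors still break even, then the expected total payment exceeds the value of (\ref{eq:alloc}) by at least $g$. This is because payments equal utilities plus effort costs.
\end{remark}

\section{Lower Bound When Any Pair May Collude}\label{sec:lower}
The lower bound needs neither convexity nor optimality. For a nonzero profile $\xi$, define a cost scale and an effective number of sensors by
\[
\kappa=\min\Big\{\xi_x,\min_{i\in A}\xi_i\Big\}\cdot\min_{i\in A}\ \min_{z\in[\xi_i/2,\xi_i]}c_i'(z),
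\qquad
n_e=\left(\frac{\xi_x+\|\xi\|_1}{\xi_x+\|\xi\|_2}\right)^2 .
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $\alpha_0>0$ such that, under Assumption~\ref{as}, every scheme with a nonzero effort profile and $B<\infty$ satisfies
\[
\max_{S\subseteq A,\ |S|\le2}g_S\ \ge\ \frac{\alpha_0\,\kappa}{\log\!\big(2+B^2/(\kappa^2n_e)\big)}\ >\ 0.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The idea is that there are two ways to save effort while keeping the variance of every report fixed. A single sensor can lower its covariance with all the other sensors by the same amount. A pair can raise the covariance of its own two reports. To first order, the effect on $p_i$ of the first deviation cancels the total effect of the second over all pairs containing $i$. Hence the deviations cannot all be punished.

This first-order argument says little about the size of the gain, since payments may be sharply curved. The proof therefore constructs deviations of finite size that cancel exactly. They use negative probabilities, but only on an exponentially rare event, and only payments of exponential size can exploit that event.

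The same construction shows that exact resistance to pairs removes all reporting incentives. The next statement does not involve the costs.

\begin{corollary}\label{cor:rigid}
Suppose that $B<\infty$ and that, at the prescribed efforts, no sensor or pair can raise its expected payment by misreporting. For $i\in A$, let $u_i(y',y)=\E[p_i(y',Y_{-i})\mid Y_i=y]$. Then $u_i(y',y)=u_i(y,y)$ for almost every $(y',y)\in\mathbb R^2$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:rigid}.
\end{IEEEproof}

Provided constant reports have a defined expected payment, a sensor can thus earn its full payment without measuring. Under that proviso, exact resistance to pairs is also impossible in the discrete model of \cite{chen}, where effort is a whole number of samples.

\section{A Matching Mechanism}\label{sec:upper}
From now on the costs are convex and satisfy Assumption~\ref{as}, $\xi$ is optimal, and $\lambda=\max_{i\in A}c_i'(\xi_i)$. All our mechanisms rest on the following lemma.

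\begin{lemma}\label{lem:basic}
Let a coalition $S$ acquire total precision $\xi_S-\delta$, where $\delta$ has either sign, and let its members in $A$ report $y_j$. Put
\begin{equation}\label{eq:D}
J=\xi_x+\xi_S,\qquad D=\sum_{j\in S\cap A}\xi_jy_j-JX.
\end{equation}
The coalition saves at most $\lambda\delta$ in effort cost. Given its information, $D$ is Gaussian with variance $J^2/(J-\delta)\ge J+\delta$, with equality only if $\delta=0$. Under honest play, this conditional law is $\N(0,J)$.
\end{lemma}
\begin{IEEEproof}
If $\xi_j>0$, then $c_j'(\xi_j)\le\lambda$. If $\xi_j<\xi_{ju}$, then $c_j'(\xi_j)\ge\lambda$, since otherwise moving effort to $j$ would improve (\ref{eq:alloc}). Convexity now gives $c_j(\xi_j)-c_j(z)\le\lambda(\xi_j-z)$ for all feasible $z$, and we sum over $S$. The coalition's posterior for $X$ is Gaussian with variance $1/(J-\delta)$, and $J^2/(J-\delta)=J+\delta+\delta^2/(J-\delta)$. Under honest play its posterior mean is $\sum_{j\in S\cap A}\xi_jY_j/J$.
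\end{IEEEproof}

We define a mechanism $\M_1$ against coalitions of size at most $k$, where $2\le k<n$. Fix $\theta>0$. For a linear function $Z$ of the reports, let
\[
\langle Z\rangle=e^{-\theta^2\Var Z(Y)/2}\cosh(\theta Z),
\]
where the variance is computed under honest play. This test statistic is positive and has honest mean one.

Partition $A$ into blocks with between $k+1$ and $2k+1$ members. For each nonempty proper subset $T$ of a block $b$, choose a sensor $\ell(T)\in b\setminus T$ and set
\[
Z_T=\sum_{j\in T}\xi_j\,(y_j-y_{\ell(T)}),\qquad Z_T^*=Z_T-\xi_x\,y_{\ell(T)}.
\]
Let $U_b$ be the average of $\langle Z_T\rangle$ over these subsets of $b$. For $i\in b$, let $U_i^*$ be the average of $\langle Z_T^*\rangle$ over those that contain $i$. The payment is
\begin{equation}\label{eq:M1}
p_i=c_i(\xi_i)+\frac{2c_i'(\xi_i)}{\theta^2}\,(1-\Pi_i),
\qquad
\Pi_i=U_i^*\sum_{\mathcal B}\prod_{b\in\mathcal B}(U_b-1).
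\end{equation}
The sum runs over all collections $\mathcal B$ of at most $k-1$ blocks not containing $i$, including the empty collection.

\begin{theorem}\label{thm:upper}
Let the costs be convex, let $\xi$ be optimal, and let $2\le k<n$. For every $\theta>0$, honest play with efforts $\xi$ is a Nash equilibrium of $\M_1$, and $\M_1$ pays at cost. For each $\epsilon\in(0,1]$, one can choose $\theta$ so that
\[
g_S\le\epsilon\ \text{ for all }|S|\le k,\qquad B^2\le n^{k-1}e^{C/\epsilon}.
\]
Here $C$ depends only on $k$, $\xi_x$, and positive upper and lower bounds on $\xi_i$ and $c_i'(\xi_i)$ for $i\in A$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The estimator does not know which blocks a coalition meets. In (\ref{eq:M1}), the blocks that it misses average out. What remains is a product of tests for the blocks that it meets, and this product contains a test of its pooled precision.

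\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper} with $k=2$. Theorem~\ref{thm:lower} gives $B^2\ge\kappa^2n_e(e^{\alpha_0\kappa/\epsilon}-2)$. Here $\kappa$ is bounded below in terms of $\xi_x$ and $I$, and $n_e\ge n(\min I)^2/(\xi_x+\max I)^2$. For small $\epsilon$, the constant factors are absorbed into the exponent.
\end{IEEEproof}

\section{Exact Mechanisms When Some Coalitions Are Ruled Out}\label{sec:exact}
\subsection{Honest Agents and Other Witnesses}
Suppose that only the coalitions in a known family $\mathcal F$, which includes all single sensors, can form. A \emph{witness} for $i\in A$ is another active sensor that never belongs to a coalition in $\mathcal F$ together with $i$. An additional honest agent as in \cite{chen}, who truthfully reports an independent Gaussian measurement of known positive precision, counts as a witness for everyone.

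Let $z_i$ be the report of a witness for $i$. Mechanism $\M_2$ pays
\begin{equation}\label{eq:M2}
p_i=\gamma_i-\lambda\xi_i\,(y_i-z_i)\Big(\sum_{j\in A}\xi_j(y_j-z_i)-2\xi_xz_i\Big),
\end{equation}
where the constant $\gamma_i$ makes the honest expected payment equal to $c_i(\xi_i)$.

\begin{theorem}\label{thm:witness}
Let the costs be convex, let $\xi$ be optimal, and suppose that every active sensor has a witness. Under $\M_2$, we have $g_S=0$ for every $S\in\mathcal F$. Moreover, under any best response of such a coalition, the estimate $\Sigma_t\sum_{j\in A}\xi_jy_j$ has MSE $\Sigma_t$. In particular, one honest agent suffices against all coalitions of the $N$ sensors.
\end{theorem}
\begin{IEEEproof}
Write $r_j=y_j-X$. The errors of agents outside $S$ are centered and independent of one another, of $X$, and of the coalition's information. For $i\in S\cap A$, these agents include the witness for $i$. Averaging over their errors turns (\ref{eq:M2}) into a constant plus
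\begin{equation}\label{eq:avg}
-\lambda\xi_ir_i\Big(\sum_{j\in S\cap A}\xi_jr_j-2\xi_xX\Big).
\end{equation}
The sum of (\ref{eq:avg}) over $i\in S\cap A$ is $-\lambda D^2+\lambda\xi_x^2X^2$. A deviation therefore lowers the expected payment by $\lambda(\E D^2-J)$. By Lemma~\ref{lem:basic}, this is at least $\lambda\delta$, which bounds the cost saved. Equality requires $\delta=0$ and $\E D^2=J$. The estimation error is $\Sigma_t(D+\sum_{j\in A\setminus S}\xi_jV_j)$, since $\xi_x+\xi_A=\Sigma_t^{-1}$ at an optimal profile. Its second moment is then $\Sigma_t$.
\end{IEEEproof}

\subsection{Acquaintance Graphs}
Now suppose that there is no honest agent. The estimator knows a graph on the sensors, and the possible coalitions are its cliques.

\begin{theorem}\label{thm:graph}
Let $N\ge2$, let the costs be convex, and let $\xi$ be optimal with $0<\xi_i<\xi_{iu}$ for all $i$. There is a scheme that prescribes $\xi$, has $B<\infty$, and has $g_S=0$ for every clique $S$ if and only if at most one sensor is adjacent to all the others. In that case there is such a scheme that is truthful, has quadratic payments, and pays at cost.
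\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:graph}.
\end{IEEEproof}

\section{Summary}\label{sec:summary}
In Gaussian estimation without ground truth, no scheme with finite payment variance sustains effort against both single sensors and pairs. For convex costs and $n\ge3$ comparable active sensors, limiting their gain to a small $\epsilon$ costs nothing in expected payment, but requires variance $n\exp(\Theta(1/\epsilon))$. Exact resistance becomes possible if the estimator can name a witness for each sensor.

The constants in the two exponents are not matched. For coalitions of size $3\le k<n$, our bounds give the order $1/\epsilon$ of the exponent but leave the power of $n$ between $1$ and $k-1$. The lower bound uses both the Gaussian prior and the Gaussian noise, and we make no claim for other models.

\appendices
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
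Rescale $X$ so that $\xi_x=1$. This changes neither $\kappa$ nor $n_e$. Subtract constants from the payments so that $\|p_i\|_2\le B$, where $\|q\|_2^2=\E q(X,Y)^2$. This changes no gain. Put
\[
\xi_*=\min\{1,\min_{i\in A}\xi_i\},\qquad 0<t\le\tfrac1{40},\qquad \tau=\sqrt{\xi_*t}.
\]
Throughout this appendix, $S\subseteq A$ has one or two members, and $C,\alpha$ are positive absolute constants that may change from line to line.

\subsection{Deviations as Measures}
Let
\[
\bar Y=\frac1{\xi_S}\sum_{i\in S}\xi_iY_i,\qquad \sigma^2=\frac{\xi_S}{1+\xi_S},\qquad m_S=\E[X\mid Y_S]=\sigma^2\bar Y\sim\N(0,\sigma^2).
\]
The residuals $Y_i-\bar Y$, $i\in S$, are independent of $(X,\bar Y,Y_{-S})$. For a finite signed measure $\pi$ on the variables $(m,y_S)$, and a function $q$ of the state and the reports, define
\[
\pi[q]=\int\E[q(X,y_S,Y_{-S})\mid m_S=m]\;\pi(dm,dy_S).
\]
Call $\pi$ a \emph{plan} if it is a probability measure with $m$-marginal $\N(0,\sigma^2)$. The coalition can carry out any plan at the prescribed efforts, by drawing $y_S$ from its conditional law given $m=m_S$. It then receives $\pi[p_S]$ in expectation.

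The honest plan $\pi_0$ is the law of $(m_S,Y_S)$. Let $\pi_1$ be the plan with reports
\[
y_i=\bar Y+\zeta+\sqrt{1-t}\,(Y_i-\bar Y),\qquad \zeta\sim\N\big(0,\tau^2/(2\xi_S^2)\big)\text{ independent}.
\]
The residuals can be simulated, and $\bar Y+\zeta$ is a measurement of $X$ with precision $\xi_S-\delta$, where
\[
\delta=\frac{\tau^2/2}{1+\tau^2/(2\xi_S)}\in[\tau^2/3,\ \tau^2/2].
\]
So the coalition can obtain the payment of $\pi_1$ while one member $i$ lowers its effort by $\delta\le\xi_i/2$. This saves at least $\kappa t/3$. Hence
\begin{equation}\label{eq:ic}
(\pi_1-\pi_0)[p_S]\le g_S-\kappa t/3,\qquad (\pi-\pi_0)[p_S]\le g_S
\end{equation}
for every plan $\pi$ with $\pi[|p_S|]<\infty$. Integrability for the plans that we use is checked below.

\subsection{An Exact Identity}
Define weights and pairs of linear statistics by
\[
\begin{array}{llll}
S=\{i\}: & w_S=\xi_i(1+\xi_i), & L=Y_i, & L'=\xi_iY_i/(1+\xi_i),\\[2pt]
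S=\{i,j\}: & w_S=\xi_i\xi_j, & L=Y_j, & L'=Y_i.
\end{array}
\]
In both cases $\E[LL']=1$.

Let $G\sim\N(0,1)$ be independent of everything else. Put $M=m_S+\tau G$ and $\tilde Y=Y+\tau G\one$, and let $P$ be the law of $(M,\tilde Y_S)$. The map $(G,Y_S)\mapsto(M,\tilde Y_S)$ is a linear bijection, because
\begin{equation}\label{eq:G}
\frac1{\xi_S}\sum_{i\in S}\xi_i\tilde Y_i-\frac M{\sigma^2}=-\frac{\tau G}{\xi_S}.
\end{equation}
We may therefore regard any function $H$ of $(G,Y_S)$ as a density with respect to $P$. Given $(G,Y_S)$, the law of $X+\tau G$ is $\N(M,1/(1+\xi_S))$. It follows that
\begin{equation}\label{eq:HP}
(HP)[q]=\E[H\,q(X+\tau G,\tilde Y)].
\end{equation}

Let $\chi(u)=\varphi(u)-|u|Q(|u|)$. Then $0\le\chi\le\varphi$, $|\chi'(u)|=Q(|u|)\le2\varphi(u)$, and $\chi''$ is $\varphi$ minus a unit point mass at $0$. Define
\[
R=\tau\frac{\chi'(G)}{\varphi(G)}(L+L')+\tau^2\frac{\chi(G)}{\varphi(G)}(LL'-1),\qquad \nu=(1+R)P.
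\]
All these measures depend on $S$, which we leave implicit.

\begin{lemma}\label{lem:identity}
We have
\begin{equation}\label{eq:identity}
\sum_{S}w_S\,(\nu-\pi_0)[p_S]=0.
\end{equation}
The measures $\nu$ and $\pi_0$ have the same $m$-marginal. If $|S|=2$, they also have the same $(m,y_i)$-marginal for each $i\in S$.
\end{lemma}
\begin{IEEEproof}
For a family $F_s$ of functions of $Y$, put
\[
f_0(s)=\E F_s,\quad f_1(s)=\E[F_s(L+L')],\quad f_2(s)=\E[F_s(LL'-1)].
\]
Suppose these functions are smooth and, with their derivatives, are $O(e^{s^2})$. Integration by parts then gives
\begin{equation}\label{eq:parts}
\E[F_{\tau G}(1+R)]-\E F_0=\tau^2\int\chi(u)\,(f_0''-f_1'+f_2)(\tau u)\,du.
\end{equation}

First take $F_s=p_i(Y+s\one)$ and let $\psi(\mu)=\E p_i(Y+\mu)$. The covariance of $Y$ is $K=\one\one^T+\operatorname{diag}(\xi_j^{-1})$, and $\one^TK^{-1}\one<1$. Differentiating the Gaussian density and applying the Cauchy--Schwarz inequality gives the required smoothness and growth. With $\mathbf a=\Cov(Y,L)$ and $\mathbf a'=\Cov(Y,L')$, Gaussian integration by parts gives
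\[
f_1(s)=(\partial_{\mathbf a}+\partial_{\mathbf a'})\psi(s\one),\qquad f_2(s)=\partial_{\mathbf a}\partial_{\mathbf a'}\psi(s\one),
\]
where $\partial_{\mathbf a}$ is a directional derivative. Thus $f_0''-f_1'+f_2=\partial_{\one-\mathbf a}\partial_{\one-\mathbf a'}\psi(s\one)$. Now
\[
\one-K\mathbf e_i=-\frac{\mathbf e_i}{\xi_i},\qquad \one-\frac{\xi_i}{1+\xi_i}K\mathbf e_i=\frac{\one-\mathbf e_i}{1+\xi_i}.
\]
So $w_S\,\partial_{\one-\mathbf a}\partial_{\one-\mathbf a'}$ equals $\partial_i\partial_j$ for $S=\{i,j\}$, and equals $-\partial_i\sum_{j\ne i}\partial_j$ for $S=\{i\}$. These operators sum to zero over $S\ni i$. By (\ref{eq:HP}) and (\ref{eq:parts}), $\sum_{S\ni i}w_S(\nu-\pi_0)[p_i]=0$. Summing over $i$ proves (\ref{eq:identity}).

For the marginals we compare Fourier transforms. Let $Z=\omega_1m_S+\omega_2Y_i$, with $\omega_2=0$ if $|S|=1$. Put $\omega=\omega_1+\omega_2$ and $F_s=e^{\mathrm i(Z+\omega s)}$. We have $\Cov(m_S,Y_l)=1$ for $l\in S$, and $\Cov(Y_i,Y_j)=1$ for $j\neq i$. Hence $\Cov(Z,L)=\omega$. With $\omega'=\Cov(Z,L')$,
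\[
f_0'=\mathrm i\omega f_0,\qquad f_1=\mathrm i(\omega+\omega')f_0,\qquad f_2=-\omega\omega'f_0.
\]
Therefore $f_0''-f_1'+f_2=0$, and (\ref{eq:parts}) shows that the transforms agree. The definition of $R$ is symmetric in the members of a pair, so this covers both of them.
\end{IEEEproof}

\subsection{Removing the Negative Probabilities}
The measure $\nu$ is signed, so it is not a plan. We replace it by plans while preserving the marginals in Lemma~\ref{lem:identity} exactly. Preserving them is what produces the factor $n_e$.

\begin{lemma}\label{lem:round}
There are a plan $\pi_2$ and a signed measure $\mathcal E_S$ such that
\begin{equation}\label{eq:decomp}
\nu-\pi_0=\tfrac14(\pi_1-\pi_0)+\tfrac74(\pi_2-\pi_0)+\mathcal E_S.
\end{equation}
If $\|q\|_2<\infty$, then $\pi_1[|q|]$ and $\pi_2[|q|]$ are finite and $|\mathcal E_S[q]|\le Ce^{-\alpha/t}\|q\|_2$. If also $|S|=2$ and $q$ depends only on the state and one member's report, then $\mathcal E_S[q]=0$.
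\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the negative part is small.} Use $G$, $M$ and the residual as coordinates. Under $P$, we have $G\sim\N(0,1)$, and $M\sim\N(\tau G,\sigma^2)$ given $G$. Under $\pi_1$, by (\ref{eq:G}), the coordinates $G\sim\N(0,\frac12)$ and $M\sim\N(0,\sigma^2)$ are independent. The residual has dimension at most one and is independent of $(G,M)$ under both laws. Its variance under $\pi_1$ is smaller by the factor $1-t$. Taking the ratio of densities,
\[
\rho:=\frac{d\pi_1}{dP}\le\sqrt{\frac2{1-t}}\;e^{-G^2/2-\tau G\bar Y}\le\frac32\,e^{\tau^2\bar Y^2/2}.
\]
Let $H=1+R-\rho/4$, so that $HP=\nu-\pi_1/4$. The variables $\tau Y_i$ and $\tau\bar Y$ have variance at most $2t\le1/20$, and so $\E|H|^{11}\le C$.

If $|\tau Y_i|\le1/10$ for all $i\in S$, then $|R|\le0.4+0.01+t<1/2$ and $\rho<2$, so $H>0$. This event fails with probability at most $4e^{-1/(400t)}$. By the Cauchy--Schwarz inequality,
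\begin{equation}\label{eq:neg}
\E H_-\le Ce^{-\alpha/t}.
\end{equation}

\emph{Step 2: the marginals are positive.} For $S=\{i,j\}$ and $l\in S$, let $\mathcal G_l$ be the $\sigma$-field generated by $(m,y_l)$. Let $\pi_\otimes$ be the plan in which $y_i$ and $y_j$ are independent given $m$, each with its conditional law under $\pi_0$. For $S=\{i\}$, put $j=i$ and $\pi_\otimes=\pi_0$, and let $\mathcal G_i$ be generated by $m$ alone. We claim that
\begin{equation}\label{eq:marg}
\tfrac12\pi_0\le HP\le\pi_0\quad\text{on each }\mathcal G_l.
\end{equation}
By Lemma~\ref{lem:identity}, $HP=\pi_0-\pi_1/4$ on $\mathcal G_l$, so it suffices to show that $\pi_1\le2\pi_0$ there. For a single sensor the two measures agree on $\mathcal G_i$. For a pair, $y_i$ given $m$ is Gaussian with mean $m/\sigma^2$ under both. Its variance is $v=\xi_j/(\xi_i\xi_S)$ under $\pi_0$, and $(1-t)v+\tau^2/(2\xi_S^2)$ under $\pi_1$. Since $\tau^2\le t\xi_j$, the latter lies in $[(1-t)v,v]$. The density ratio is thus at most $(1-t)^{-1/2}<2$.

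\emph{Step 3: rounding.} With conditional expectations taken under $P$, define
\[
H^\circ=H_+\min_{l\in S}\frac{\E[H\mid\mathcal G_l]}{\E[H_+\mid\mathcal G_l]}.
\]
By (\ref{eq:marg}), both ratios lie in $(0,1]$. Multiplying $H_+$ by either ratio removes mass $\E H_-$. Hence
\begin{equation}\label{eq:small}
H^\circ\ge0,\qquad|H-H^\circ|\le|H|,\qquad \E|H-H^\circ|\le3\E H_-.
\end{equation}
Also $\E[H^\circ\mid\mathcal G_l]\le\E[H\mid\mathcal G_l]$. By (\ref{eq:marg}), on $\mathcal G_l$ we can therefore write $(H-H^\circ)P=d_l\pi_0$, where $d_l$ is $\mathcal G_l$-measurable and $0\le d_l\le1$. The conditional means of $d_i$ and $d_j$ given $m$ under $\pi_0$ coincide, since both give the $m$-marginal of $(H-H^\circ)P$. Call this common function $\bar d(m)$, and define
\begin{align*}
\mathcal E_S&=(H-H^\circ)P-(d_i+d_j)\pi_\otimes+\bar d\,\pi_0,\\
\tfrac74\pi_2&=H^\circ P+(d_i+d_j)\pi_\otimes+(1-\bar d)\pi_0.
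\end{align*}
These sum to $HP+\pi_0$, which gives (\ref{eq:decomp}). On $\mathcal G_l$, the measure $\mathcal E_S$ equals $(d_l-(d_l+\bar d)+\bar d)\pi_0=0$. This proves the last assertion of the lemma. With (\ref{eq:decomp}), it also shows that the nonnegative measure $\pi_2$ has $m$-marginal $\N(0,\sigma^2)$, and so is a plan.

\emph{Step 4: the error bound.} Each $\pi\in\{P,\pi_\otimes,\pi_1,\pi_0\}$ induces a centered Gaussian law of the state and the reports. Compared with honest play:
\begin{itemize}
\item $P$ multiplies the variance of the state by $1+\tau^2$;
\item $\pi_\otimes$ gives the two errors of a pair the correlation $\sqrt{\xi_i\xi_j}/\xi_S\le1/2$, and keeps their variances;
\item $\pi_1$ multiplies the variances of the mean error and the residual by $1+\tau^2/(2\xi_S)$ and $1-t$.
\end{itemize}
In each case, at most two independent Gaussian coordinates have their variances multiplied by factors $s\in[\frac12,\frac32]$. For one such coordinate, the likelihood ratio has $\frac52$-th moment $s^{-3/4}(\frac52-\frac32s)^{-1/2}\le C$. H\"older's inequality gives $\pi[|q|^{6/5}]\le C\|q\|_2^{6/5}$. A second application gives
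\[
|(\eta\pi)[q]|\le C\,\|\eta\|_{L^6(\pi)}\|q\|_2
\]
for any density $\eta$. This proves the integrability claims.

It remains to bound the three densities in $\mathcal E_S$. By (\ref{eq:small}),
\[
\E|H-H^\circ|^6\le(3\E H_-)^{1/2}(\E|H|^{11})^{1/2}.
\]
The functions $d_i,d_j,\bar d$ lie in $[0,1]$ and have mean at most $3\E H_-$ under both $\pi_0$ and $\pi_\otimes$. By (\ref{eq:neg}), all three densities have $L^6$ norm at most $Ce^{-\alpha/t}$.
\end{IEEEproof}

\subsection{Completion of the Proof}
Substituting (\ref{eq:decomp}) into (\ref{eq:identity}) gives
\begin{equation}\label{eq:balance}
\sum_Sw_S\Big(\tfrac14(\pi_1-\pi_0)[p_S]+\tfrac74(\pi_2-\pi_0)[p_S]\Big)=-\sum_Sw_S\,\mathcal E_S[p_S].
\end{equation}
For $j\ne i$, let
\[
q_{ij}=\E[p_i\mid X,Y_i,Y_j]-\E[p_i\mid X,Y_i]-\E[p_i\mid X,Y_j]+\E[p_i\mid X].
\]
The measurements are independent given $X$. For fixed $i$, the $q_{ij}$ are therefore orthogonal projections of $p_i$ onto mutually orthogonal subspaces, and $\sum_j\|q_{ij}\|_2^2\le B^2$.

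By definition, $\mathcal E_{\{i,j\}}[p_i]$ is unchanged when $p_i$ is replaced by $\E[p_i\mid X,Y_i,Y_j]$. By the last assertion of Lemma~\ref{lem:round}, it then equals $\mathcal E_{\{i,j\}}[q_{ij}]$. Using the Cauchy--Schwarz inequality in $j$,
\[
\Big|\sum_Sw_S\,\mathcal E_S[p_S]\Big|\le Ce^{-\alpha/t}B\sum_{i\in A}\xi_i\big(1+\xi_i+\|\xi\|_2\big)\le Ce^{-\alpha/t}B\,\|\xi\|_1(1+\|\xi\|_2).
\]
On the other hand, $\sum_Sw_S\ge\frac12\|\xi\|_1(1+\|\xi\|_1)$. Divide (\ref{eq:balance}) by $\sum_Sw_S$ and apply (\ref{eq:ic}). With $\beta=B/(\kappa\sqrt{n_e})$, we obtain
\[
2\max_Sg_S\ge\kappa\Big(\frac t{12}-C\beta e^{-\alpha/t}\Big).
\]
Take $t=\alpha_1/\log(2+\beta^2)$. Since $\beta\log(2+\beta^2)\le(2+\beta^2)^2$, a sufficiently small absolute constant $\alpha_1$ ensures both $t\le1/40$ and $C\beta e^{-\alpha/t}\le t/24$, for all $\beta\ge0$. Thus $\max_Sg_S\ge\kappa t/48$. \hfill$\blacksquare$

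\section{Proof of Corollary \ref{cor:rigid}}\label{app:rigid}
We keep the notation of Appendix~\ref{app:lower}. Equation (\ref{eq:balance}) does not involve the costs. By hypothesis, every term on its left side is nonpositive, and its right side is $O(e^{-\alpha/t})$. So for $S=\{i\}$,
\[
\Delta(t):=(\pi_1-\pi_0)[p_i]=O(e^{-\alpha/t})\quad\text{as }t\downarrow0.
\]
Under $\pi_1$, the reports are Gaussian with covariance $K+t\,\xi_*\mathbf e_i\mathbf e_i^T/(2\xi_i^2)$. This density is holomorphic for complex $t$ near $0$. On a small enough disc, its ratio to the honest density is dominated by a function that is square integrable under honest play. Hence $\Delta$ is analytic near $0$. It vanishes there to infinite order, so $\Delta(t)=0$ for all small $t$.

Fix such a $t>0$. The sensor could draw $\zeta$ and report $Y_i+\zeta$ only when $u_i(Y_i+\zeta,Y_i)>u_i(Y_i,Y_i)$. As this is not profitable, $u_i(Y_i+\zeta,Y_i)\le u_i(Y_i,Y_i)$ almost surely. The two sides have the same finite mean because $\Delta(t)=0$, so they are almost surely equal. Finally, $(Y_i+\zeta,Y_i)$ has a positive density on $\mathbb R^2$. \hfill$\blacksquare$

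\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
When a block $b$ is honest, $U_b$ depends only on the noises in $b$ and has mean one. So $\E\Pi_i=1$ under honest play, and $\M_1$ pays at cost.

Let $|S|\le k$. If $S\cap A$ is empty, the coalition is paid nothing and cannot gain. Otherwise, fix a deviation with $\delta$ and $D$ as in Lemma~\ref{lem:basic}. Suppose a linear statistic $Z$ equals $D$ plus a fixed linear combination of outsiders' noises. Given the coalition's information, $Z$ is Gaussian, and its variance exceeds $\Var Z(Y)$ by at least $\delta$. For $W\sim\N(\mu,v)$, we have $\E\cosh(\theta W)=e^{\theta^2v/2}\cosh(\theta\mu)$. Hence
\begin{equation}\label{eq:test}
\E\langle Z\rangle\ge e^{\theta^2\delta/2}.
\end{equation}

For $i\in S\cap A$, let $b_1,\dots,b_m$ be the blocks that meet $S$, with $i\in b_1$. Averaging over the noises in all other blocks removes every term of $\Pi_i$ that contains one of them. Since $m-1\le k-1$, all subcollections of $\{b_2,\dots,b_m\}$ remain, and their sum is
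\begin{equation}\label{eq:product}
U_i^*\prod_{l=2}^mU_{b_l}\ge0.
\end{equation}

\emph{Single sensors.} If $S=\{i\}$, then (\ref{eq:product}) is $U_i^*$, and (\ref{eq:test}) applies to each $Z_T^*$ with $i\in T$. The expected payment falls by at least
\[
\frac{2c_i'(\xi_i)}{\theta^2}\big(e^{\theta^2\delta/2}-1\big)\ge c_i'(\xi_i)\,\delta.
\]
By convexity, this is at least the cost saved. So honest play is a Nash equilibrium.

\emph{Coalitions.} Each $T_l=S\cap b_l$ is a proper subset of $b_l$, because $|b_l|>k$. The statistic $Z=Z_{T_1}^*+\sum_{l\ge2}Z_{T_l}$ equals $D$ plus outsiders' noise. Its summands are independent under honest play, so their variances add. Each average in (\ref{eq:product}) has at most $2^{2k+1}$ terms, and $\cosh(a+a')\le2\cosh a\cosh a'$. Therefore (\ref{eq:product}) is at least $\eta_k\langle Z\rangle$, where $\eta_k=2^{-2k(k+1)}$.

Use this bound for one member of $S\cap A$, and nonnegativity for the others. Let $\underline\lambda=\min_{i\in A}c_i'(\xi_i)$ and $u=\theta^2\delta/2$. By Lemma~\ref{lem:basic} and (\ref{eq:test}),
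\[
g_S\le\frac2{\theta^2}\sup_{u\in\mathbb R}\big(\lambda u+k\lambda-\eta_k\underline\lambda e^u\big)\le\frac{2\lambda}{\theta^2}\Big(k+\log\frac{\lambda}{\eta_k\underline\lambda}\Big).
\]
Choose $\theta$ so that the right side equals $\epsilon$. Then $\theta^2=O(1/\epsilon)$ and $2\lambda/\theta^2\le\epsilon\le1$.

\emph{Variance.} Under honest play, every $Z_T$ and $Z_T^*$ has variance at most
\[
v=J_0+J_0^2/\min_{i\in A}\xi_i,\qquad J_0=\xi_x+2k\max_{i\in A}\xi_i.
\]
So each $U_b$ and $U_i^*$ has second moment at most $e^{\theta^2v}$. The products in (\ref{eq:M1}) are mutually orthogonal and independent of $U_i^*$, and there are at most $n^{k-1}$ of them. Thus $\Var p_i\le\E\Pi_i^2\le n^{k-1}e^{k\theta^2v}\le n^{k-1}e^{C/\epsilon}$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:graph}}\label{app:graph}
All efforts are interior, so $c_i'(\xi_i)=\lambda$ for every $i$. Call a sensor \emph{universal} if it is adjacent to all the others.

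\emph{Necessity.} Let $\Gamma^i$ be the Hessian of $\mu\mapsto\E p_i(Y+\mu)$ at $0$, and let $\Gamma^S=\sum_{i\in S}\Gamma^i$. The covariance of $Y$ is $K=\xi_x^{-1}\one\one^T+\operatorname{diag}(\xi_j^{-1})$. If $K$ is perturbed in the direction $\dot K$, then $\E p_S$ changes at the rate $\frac12\operatorname{tr}(\Gamma^S\dot K)$. Differentiation under the integral is justified by $B<\infty$.

Let $S$ be a clique and let $j,l\in S$, possibly equal. The clique can change $\xi_j$ in either direction. It can also report $Y_j+sY_l$ in place of $Y_j$, for $s$ of either sign. The first-order conditions are
\[
\Gamma^S_{jj}=-2\lambda\xi_j^2,\qquad (\Gamma^SK)_{jl}=\frac{(\Gamma^S\one)_j}{\xi_x}+\frac{\Gamma^S_{jl}}{\xi_l}=0.
\]
Taking first $l=j$ and then a general $l$, we get
\begin{equation}\label{eq:foc}
(\Gamma^S\one)_j=2\lambda\xi_x\xi_j,\qquad \Gamma^S_{jl}=-2\lambda\xi_j\xi_l.
\end{equation}

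Suppose $i\ne j$ are both universal. For every $l\ne i$, including $l=j$, the sets $\{j,l\}$ and $\{i,j,l\}$ are cliques. Subtracting their equations (\ref{eq:foc}) gives $\Gamma^i_{jl}=0$ and $(\Gamma^i\one)_j=0$. Hence $\Gamma^i_{ji}=0$, and by symmetry $\Gamma^j_{ij}=0$. This contradicts (\ref{eq:foc}) for $S=\{i,j\}$.

\emph{Sufficiency.} A sensor that is not universal has a non-neighbor, which is a witness for it. If no sensor is universal, Theorem~\ref{thm:witness} applies.

Otherwise, let $o$ be the only universal sensor. Choose two nonadjacent sensors $j_1,j_2$, and put $E=\{j_1,j_2\}$ and $J_o=\xi_x+\xi_o$. Pay each $j\ne o$ the amount (\ref{eq:M2}) plus
\begin{equation}\label{eq:extra}
-\lambda\xi_o\big(\xi_j+J_o1_{\{j\in E\}}\big)(y_o-z_j)(y_j-z_j),
\end{equation}
and let
\[
p_o=\gamma_o-\lambda\xi_o\big(J_o(y_o-y_{j_1})(y_o-y_{j_2})-\xi_xy_o^2\big).
\]
Adjust the constants so that the scheme pays at cost.

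Fix a clique $S$ and average over the outsiders' errors, again writing $r_j=y_j-X$. If $o\notin S$, the terms (\ref{eq:extra}) paid to members become constants, and the proof of Theorem~\ref{thm:witness} applies. Suppose $o\in S$. Since $S$ contains at most one member of $E$, the payment $p_o$ becomes a constant plus
\[
-\lambda\xi_o\Big(\xi_or_o^2-2\xi_xr_oX-\xi_xX^2-J_or_o\sum_{j\in S\cap E}r_j\Big).
\]
For $j\in S\setminus\{o\}$, the term (\ref{eq:extra}) becomes a constant plus $-\lambda\xi_o(\xi_j+J_o1_{\{j\in E\}})r_or_j$. The sum of all these expressions is (\ref{eq:avg}) with $i=o$, plus a function of $X$ alone. The clique's expected payment is again a constant minus $\lambda\E D^2$, and Lemma~\ref{lem:basic} gives $g_S=0$. \hfill$\blacksquare$

\end{document}
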